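\documentclass[oneside,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\opt}{^{\star}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\torder}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Two-Sided Robust Partial Compression:\\ $\ell_p$ Regression in Polynomially Fewer Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial compression keeps the linear term of a regression objective exact and sketches only the remainder. We use it to lower the pass complexity of high-precision $\ell_p$ regression, for every fixed $p>2$, when the rows of an $M\times N$ matrix are read as a stream. With the nearly quadratic memory that suffices for least squares, the best bound known to us is $\torder(N^{(p-2)/(3p-2)})$ passes. We give a randomized algorithm that uses $\torder(N^2)$ memory and
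\[
\torder\big(N^{(p-2)^2/(p(3p-2))}\big)
\]
passes. The exponent drops from $1/7$ to $1/21$ for $p=3$, and from $1/5$ to $1/10$ for $p=4$. We also obtain a pass--memory trade-off for all larger memory budgets. The algorithm compresses the columns of the data as well as its rows, and it removes the resulting error by applying robust partially-compressed least-squares to a dual problem. We assume only that the matrix has full column rank. Memory is counted in real numbers, arithmetic is exact, and $\torder$ hides powers of $\log(M/\epsilon)$, where $\epsilon$ is the relative error.
\end{abstract}

\section{Introduction}

A sketch replaces a tall regression problem by one that fits in memory. Becker, Kawas, Petrik and Ramamurthy \cite{becker} observed that, in least squares, only the quadratic term has to be sketched. Their \emph{robust partially-compressed} (RPC) estimator solves
\begin{equation}\label{eq:rpc}
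\min_x\ \tfrac12\big(\|\Phi Ax\|+\rho\|x\|\big)^2-b\tp Ax ,
\end{equation}
where $\Phi$ is a random sketch and $\rho$ accounts for its error. They left open how $\rho$ should depend on the sketch size. With $\rho=0$, the estimator is the Hessian sketch of \cite{ihs}. Iterating it gives a high-precision solution in logarithmically many passes, with memory nearly quadratic in the number of variables.

We ask how much of this efficiency survives beyond least squares. For $A\in\R^{M\times N}$ with full column rank and $M\ge N\ge2$, consider
\begin{equation}\label{eq:lp}
F\opt=\min_x F(x),\qquad F(x)=\|Ax-b\|_p^p .
\end{equation}
The rows $(a_i,b_i)$ are read in a fixed, arbitrary order, and one reading of all rows is a \emph{pass}. We want a solution of relative error $\epsilon$ at a cost polylogarithmic in $1/\epsilon$.

For $1<p\le2$, the problem reduces to polylogarithmically many instances with $\torder(N)$ rows \cite{jlls}. For $p>2$, preserving the $\ell_p$ norm can require $N^{p/2}$ rows \cite{blm}, and two approaches are available. The first stores that many rows, chosen by Lewis weights \cite{cp}, and applies iterative refinement \cite{akps}. It takes $\torder(1)$ passes and $\torder(N^{p/2+1})$ memory. (For one-pass trade-offs between memory and approximation factor, see \cite{wy}.) The second solves a sequence of weighted least-squares problems. Following \cite{bcll,akps}, Jambulapati, Liu and Sidford \cite{jls} showed that $\torder(N^{(p-2)/(3p-2)})$ of them suffice. Each takes one pass, and the memory is $\torder(N^2)$. To our knowledge, this is the smallest number of passes known for that memory.

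Our main result, Theorem~\ref{thm:main}, improves this bound polynomially for every fixed $p>2$. For $1\le k\le N^{(p-2)/(3p-2)}$, define
\begin{equation}\label{eq:md}
m_k=\frac{N^{p/2}}{k^{(3p-2)/2}},\qquad d_k=\frac{N}{k^{(3p-2)/(p-2)}} .
\end{equation}
We show that $\torder(k)$ passes suffice if we store $\torder(1)$ matrices of size $N\times N$ and one sketch with $\torder(m_k)$ rows and $\torder(d_k)$ columns. A sketch with $m_k$ full rows would merely interpolate between the two known results. The gain comes from the fact that additional passes also make the sketch narrower. Table~\ref{tab:context} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Memory & Passes\\
\midrule
Row sampling with refinement \cite{cp,akps} & $N^{p/2+1}$ & $1$\\
Accelerated least-squares solves \cite{jls} & $N^2$ & $N^{(p-2)/(3p-2)}$\\
\textbf{new}: Corollary~\ref{cor:tradeoff} & $N^2$ & $N^{(p-2)^2/(p(3p-2))}$\\
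\textbf{new}: Theorem~\ref{thm:main} & $N^2+m_kd_k$ & $k$\\
\bottomrule
\end{tabular}
\caption{High-precision $\ell_p$ regression for fixed $p>2$. Powers of $\log(M/\epsilon)$ are omitted.}\label{tab:context}
\end{table}

A narrow sketch suffices for the following reason. After Euclidean regularization, all rows that correlate weakly with a step contribute little to its cost, even taken together. We may therefore relax every row by a small amount. In the dual, this relaxation is an $\ell_1$-type penalty, and on $\ell_1$-bounded combinations of rows a low-dimensional projection has small additive error. A robust term like the one in \eqref{eq:rpc}, with $\rho$ set by the projection dimension, absorbs this error. Because the linear term is exact, the resulting iteration converges geometrically.

Several ingredients come from earlier work. The outer loop is the Lewis-weight proximal scheme of \cite{jls}, with Monteiro--Svaiter acceleration \cite{ms} in a damped form modeled on \cite{chjjs}. Iterative refinement for $\ell_p$ is from \cite{akps}. Recovering a solution from a randomly projected dual goes back to \cite{zhang}, and \cite{yang} adds an $\ell_1$ penalty to such a dual. Iterative sketching of both sides was studied for ridge regression in \cite{wang}. The guarantees in those works depend on a low effective rank or on a nearly sparse dual solution. We show that, in $\ell_p$ regression, the proximal regularizer supplies the required structure for every input, and that exploiting it changes the pass exponent.

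Section~\ref{sec:model} presents the two-sided model. Section~\ref{sec:efficient} uses it to solve \eqref{eq:lp}, and Section~\ref{sec:errors} gives the guarantees.

\paragraph{Conventions.}
The exponent $p>2$ is fixed. Constants $C,C_0,C_1,\dots$ and implied constants depend only on $p$, and $C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_W^2=x\tp Wx$. Zero rows of $A$ are discarded. Memory is the number of real numbers stored. The algorithm uses exact arithmetic, including powers and logarithms, and can draw Gaussian and Bernoulli variables.

\section{Two-Sided Robust Partial Compression}\label{sec:model}

This section treats a normalized problem. Let $R\ge1$, and let $\bar A\in\R^{M\times N}$ have nonzero rows with
\begin{equation}\label{eq:iso}
\sum_{i}\|\bar a_i\|^{p-2}\,\bar a_i\bar a_i\tp\preceq R\,I .
\end{equation}
Given $c\ne0$, we want to approximate a maximizer $x^\circ$ of
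\begin{equation}\label{eq:core}
V\opt=\max_{\nu(x)\le1}c\tp x,\qquad \nu(x)=\max\{\|x\|,\|\bar Ax\|_p\}.
\end{equation}
Condition \eqref{eq:iso} implies $\nu(x)\le R^{1/p}\|x\|$, and hence $\|c\|\le R^{1/p}V\opt$.

\begin{thm}\label{thm:core}
Assume \eqref{eq:iso}, let $0<\delta\le1/2$, and put $\ell=\ln(2MR/\delta)$. There is an algorithm that makes $\order(\ell)$ passes over $\bar A$, uses
\[
\order\big(\ell^3\min\{M,NR\}\,R^{2/(p-2)}\big)
\]
memory and time polynomial in $M,R,\ell$, and with probability at least $1-\delta$ returns $\hat x$ with
\[
\nu(\hat x)=1,\qquad c\tp\hat x\ge \frac{V\opt}{C\ell^{1/p}} .
\]
\end{thm}

We compress the rows first and the columns second. Throughout the section,
\[
u_i=\frac{\bar a_i}{\|\bar a_i\|},\qquad \gamma_i=\|\bar a_i\|^p,\qquad \theta=R^{-1/(p-2)} .
\]
In this notation, \eqref{eq:iso} reads $\sum_i\gamma_iu_iu_i\tp\preceq RI$. Taking traces gives $\sum_i\gamma_i\le NR$.

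\subsection{Compression of the Rows}

Let $K=C\ell$ with $C$ large. Keep row $i$ independently with probability $\pi_i=\min\{1,K\gamma_i\}$. Set $\tilde\gamma_i=\gamma_i/\pi_i$ if the row is kept, and $\tilde\gamma_i=0$ otherwise. Let $m$ be the number of kept rows.

\begin{lem}\label{lem:rows}
With probability at least $1-\delta/2$, the following hold:
\begin{itemize}
\item[(i)] $m\le 2KNR$;
\item[(ii)] $\sum_i\tilde\gamma_i|u_i\tp x^\circ|^p\le2$;
\item[(iii)] for every $x$ with $\|x\|\le1$,
\[
\|\bar Ax\|_p^p\le C\ell+C\sum_{i:\,|u_i\tp x|\ge2\theta}\tilde\gamma_i|u_i\tp x|^p .
\]
\end{itemize}
\end{lem}

See Appendix~\ref{app:rows} for the proof. From now on we condition on these events.

Part (iii) ignores correlations below $2\theta$, and we use this freedom to regularize the dual. Let $U\in\R^{m\times N}$ have the kept vectors $u_i$ as rows, and let $\Gamma$ be the diagonal matrix of their weights $\tilde\gamma_i$. With $q=p/(p-1)$ and $r=1+1/\ln(M+1)\le 2$, define
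\begin{equation}\label{eq:dual}
D(y)=\tfrac12\|c-U\tp y\|^2+h(y),\qquad
h(y)=\tfrac12\|\Gamma^{-1/p}y\|_q^2+\tfrac{\theta^2}{2}\|y\|_r^2 .
\end{equation}
The choice of $r$ gives $\|y\|_1\le e\|y\|_r$. The next lemma shows that minimizing $D$ approximately solves \eqref{eq:core}.

\begin{lem}\label{lem:dual}
Let $y^\dagger$ minimize $D$, and put $x^\dagger=c-U\tp y^\dagger$ and $V=\sqrt{2D(y^\dagger)}$. Then
\[
c\tp x^\dagger=V^2,\qquad \nu(x^\dagger)\le C\ell^{1/p}V,\qquad V\opt\le3V .
\]
\end{lem}
\begin{proof}
Since $c\neq0$, we have $V>0$. Each of $\|x^\dagger\|$, $\|\Gamma^{-1/p}y^\dagger\|_q$ and $\theta\|y^\dagger\|_r$ is at most $V$. Optimality gives $Ux^\dagger=z+z'$, where $z$ and $z'$ are the gradients of the two terms of $h$ at $y^\dagger$. The gradient of half a squared norm has dual norm equal to the norm of the point. Therefore
\[
\|\Gamma^{1/p}z\|_p\le V,\qquad \|z'\|_\infty\le\theta^2\|y^\dagger\|_r\le\theta V .
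\]
Since $h$ is homogeneous of degree two, $(z+z')\tp y^\dagger=2h(y^\dagger)$. Thus
\[
c\tp x^\dagger=\|x^\dagger\|^2+(y^\dagger)\tp Ux^\dagger=2D(y^\dagger)=V^2 .
\]

Put $x=x^\dagger/V$, so $\|x\|\le1$. If row $i$ is kept and $|u_i\tp x|\ge2\theta$, then $|u_i\tp x|\le2|z_i|/V$. The sum in Lemma~\ref{lem:rows}(iii) is therefore at most $2^p$, which proves the second claim. Finally, H\"older's inequality and Lemma~\ref{lem:rows}(ii) give
\[
V\opt=(x^\dagger)\tp x^\circ+(y^\dagger)\tp Ux^\circ\le V+2^{1/p}V\le3V .\qedhere
\]
\end{proof}

\subsection{Compression of the Columns}

Storing $U$ would take $mN$ numbers. We store $P=\Pi U\tp$ instead, where $\Pi\in\R^{d\times N}$ has independent $\mathcal N(0,1/d)$ entries and
\[
\rho=\frac{\theta\sqrt{r-1}}{2e},\qquad d=\big\lceil C\ell/\rho^2\big\rceil=\order\big(\ell^2R^{2/(p-2)}\big).
\]
The matrix deviation inequality \cite{lmpv} states that, for a bounded set $\mathcal T\subset\R^N$, a standard Gaussian vector $\mathbf g$ and $t\geq 1$, with probability at least $1-2e^{-t^2}$,
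\[
\sup_{x\in\mathcal T}\big|\|\Pi x\|-\|x\|\big|\le \frac{C}{\sqrt d}\Big(\E\sup_{x\in\mathcal T}|\mathbf g\tp x|+t\sup_{x\in\mathcal T}\|x\|\Big).
\]
Take $\mathcal T=\{U\tp y:\|y\|_1\le1\}$. Its radius is at most $1$, and the expectation is at most $\sqrt{2\ln(2M)}$. Hence, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:dev}
\big|\|Py\|-\|U\tp y\|\big|\le\rho\|y\|_1\qquad\text{for all }y .
\end{equation}

Start from $y_0=0$. Given $y_j$, put $x_j=c-U\tp y_j$ and form the model
\begin{equation}\label{eq:model}
S_j(y)=\tfrac12\|x_j\|^2-(Ux_j)\tp(y-y_j)
+\tfrac12\big(\|P(y-y_j)\|+\rho\|y-y_j\|_1\big)^2+h(y).
\end{equation}
This is the RPC construction \eqref{eq:rpc} applied to the dual. The linear term $Ux_j$ is exact and takes one number per kept row. The robust term corresponds to a column-wise uncertainty set, as in \cite{xcm}: $\|P\Delta\|+\rho\|\Delta\|_1$ is the maximum of $\|(P+P')\Delta\|$ over all $P'$ whose columns have norm at most $\rho$.

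\begin{lem}\label{lem:contract}
If \eqref{eq:dev} holds, then $D\le S_j$. If also $S_j(y_{j+1})\le\min S_j+\tau$, then
\[
D(y_{j+1})-D(y^\dagger)\le\tfrac23\big(D(y_j)-D(y^\dagger)\big)+\tau .
\]
\end{lem}
\begin{proof}
Let $\mathcal Q(\Delta)=\|U\tp\Delta\|^2+\theta^2(r-1)\|\Delta\|_r^2$. By \eqref{eq:dev} and the choice of $\rho$,
\[
\tfrac12\|U\tp\Delta\|^2\le\tfrac12\big(\|P\Delta\|+\rho\|\Delta\|_1\big)^2
\le\|U\tp\Delta\|^2+4\rho^2\|\Delta\|_1^2\le\mathcal Q(\Delta).
\]
Replacing the robust term of $S_j(y_j+\Delta)$ by $\frac12\|U\tp\Delta\|^2$ gives exactly $D(y_j+\Delta)$. Hence
\[
D(y_j+\Delta)\le S_j(y_j+\Delta)\le D(y_j+\Delta)+\mathcal Q(\Delta).
\]
For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ \cite{bcl}. Thus, for $\Delta=y^\dagger-y_j$ and $0\le t\le1$,
\[
D(y_j+t\Delta)\le(1-t)D(y_j)+tD(y^\dagger)-\tfrac12t(1-t)\mathcal Q(\Delta).
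\]
At $t=1/3$, the last term cancels $\mathcal Q(t\Delta)=\mathcal Q(\Delta)/9$. So $\min S_j\le\frac23D(y_j)+\frac13D(y^\dagger)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Run $J=\order(\log(2R))$ iterations with $\tau=\|c\|^2/(4000R^2)$. Since $D(y)-\frac12\|U\tp y\|^2$ is convex, Lemma~\ref{lem:contract} gives
\[
\|x_J-x^\dagger\|^2\le2\big(D(y_J)-D(y^\dagger)\big)\le(2/3)^J\|c\|^2+6\tau\le\frac{\|c\|^2}{(18R)^2}.
\]
We have $\|c\|\le3R^{1/p}V$ and $\nu(\cdot)\le R^{1/p}\|\cdot\|$, so $\nu(x_J-x^\dagger)\le V/6$. By Lemma~\ref{lem:dual},
\[
c\tp x_J\ge V^2-V\opt V/6\ge V^2/2,\qquad \nu(x_J)\le C\ell^{1/p}V .
\]
Since $V\ge V\opt/3$, the vector $\hat x=x_J/\nu(x_J)$ has the required properties.

The first pass stores the index, the weight and the projection $\Pi u_i$ of each kept row. Each iteration takes one pass to form $x_j$ and one to form $Ux_j$. A last pass computes $\nu(x_J)$. The memory is $\order((m+N)d)$, where $m\le\min\{M,2KNR\}$ and $N\le\min\{M,NR\}$.

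It remains to minimize $S_j$ in memory. Lemma~\ref{lem:contract} gives $D(y_j)\le D(0)+3\tau\le\|c\|^2$. A minimizer $y$ of $S_j$ therefore has $h(y)\le S_j(y_j)\le\|c\|^2$, and so $\|y\|\le\sqrt2\|c\|/\theta$. Kept rows have $\tilde\gamma_i\ge1/K$, and \eqref{eq:dev} bounds the columns of $P$. Hence, on this ball, the subgradients of $S_j$ have norm at most $\|c\|$ times a polynomial in $M,R,\ell$. The projected subgradient method thus reaches accuracy $\tau$ in polynomial time with $\order(md)$ memory.
\end{proof}

\section{Efficient Computation of the Regression Solution}\label{sec:efficient}

We now reduce \eqref{eq:lp} to about $k$ instances of \eqref{eq:core}. Two known facts are needed. Both are proved in Appendix~\ref{app:norm} for completeness. The first is the inequality behind iterative refinement \cite{akps}. For vectors $u,z$ in a Euclidean space,
\begin{equation}\label{eq:breg}
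\frac1C\le\frac{\|u+z\|^p-\|u\|^p-p\|u\|^{p-2}\langle u,z\rangle}{\|u\|^{p-2}\|z\|^2+\|z\|^p}\le C\qquad(z\neq0).
\end{equation}
The second is a streaming form of the Lewis-weight overestimates of \cite{jls}.

\begin{lem}\label{lem:W}
With $\order(\log M)$ passes and $\order(N^2\log M)$ memory, one can compute $W\succ0$ such that
\[
\|x\|_W\le\|Ax\|_p\ \text{ for all }x,\qquad
\sum_i\|a_i\|_{W^{-1}}^{p-2}\,a_ia_i\tp\preceq(eN)^{p/2-1}W .
\]
\end{lem}

Let $x\opt$ minimize $F$. Applying \eqref{eq:breg} to each row at $x\opt$ gives the first inequality below. The second follows from Lemma~\ref{lem:W} and Cauchy--Schwarz.
\begin{equation}\label{eq:growth}
\|x-x\opt\|_W^p\le C\big(F(x)-F\opt\big),\qquad \|Ax\|_p^p\le(eN)^{p/2-1}\|x\|_W^p .
\end{equation}

Fix $1\le k\le N^{(p-2)/(3p-2)}$ and put
\begin{equation}\label{eq:beta}
\beta=k^{(3p-2)/2},\qquad R=(eN)^{p/2-1}/\beta\ \ge1 .
\end{equation}
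In the notation of \eqref{eq:md}, $NR=\Theta(m_k)$ and $R^{2/(p-2)}=\Theta(d_k)$. For a center $\bar x$ and $\lambda>0$, consider the proximal objective
\begin{equation}\label{eq:prox}
G(x)=F(x)+\frac\lambda2\|x-\bar x\|_W^2+\frac\beta p\|x-\bar x\|_W^p .
\end{equation}
Its last term is what enforces \eqref{eq:iso}, at every point and at every scale.

\begin{lem}\label{lem:prox}
Let $\eta>0$. A point $\tilde x$ with $G(\tilde x)\le\min G+\eta$ can be found with $\order(\ell\log(2+F(\bar x)/\eta))$ calls to Theorem~\ref{thm:core}, with $R$ as in \eqref{eq:beta}, provided that all calls succeed. The overhead is $\order(1)$ passes per call and $\order(N^2)$ memory.
\end{lem}
\begin{proof}
We maintain a point $x$ and a bound $v\ge G(x)-\min G$, starting from $x=\bar x$ and $v=F(\bar x)$. It suffices to show that $\order(\ell)$ calls allow us to halve $v$.

In one pass, compute $c=-\nabla G(x)$ and
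\[
H=A\tp\diag\big(|a_i\tp x-b_i|^{p-2}\big)A+\big(\lambda+\beta\|x-\bar x\|_W^{p-2}\big)W .
\]
If $c=0$, we are done. Put $E(\Delta)=\|\Delta\|_H^2+\|A\Delta\|_p^p+\beta\|\Delta\|_W^p$. By \eqref{eq:breg}, there is $C_1\ge1$ with
\begin{equation}\label{eq:sandwich}
E(\Delta)/C_1\le G(x+\Delta)-G(x)+c\tp\Delta\le C_1E(\Delta).
\end{equation}
Also, $E(t\Delta)\le t^2E(\Delta)$ for $0\le t\le1$.

Define
\[
Q=H/v+(\beta/v)^{2/p}W,\qquad \nu'(\Delta)=\max\{\|\Delta\|_Q,\ v^{-1/p}\|A\Delta\|_p\}.
\]
Factor $Q=BB\tp$. In the variable $B\tp\Delta$, maximizing $c\tp\Delta$ subject to $\nu'(\Delta)\le1$ is problem \eqref{eq:core} with rows $\bar a_i=v^{-1/p}B^{-1}a_i$. These rows can be formed as the data are read. Since $Q\succeq(\beta/v)^{2/p}W$,
\[
\|\bar a_i\|\le\beta^{-1/p}\|a_i\|_{W^{-1}},\qquad v^{-2/p}B^{-1}WB^{-\mathsf T}\preceq\beta^{-2/p}I .
\]
Lemma~\ref{lem:W} now shows that \eqref{eq:iso} holds with $R=(eN)^{p/2-1}/\beta$.

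Suppose that the gap $\mathcal G=G(x)-\min G$ lies in $[v/2,v]$, and let $x+\Delta\opt$ minimize $G$. The left side of \eqref{eq:sandwich} gives $c\tp\Delta\opt\ge\mathcal G+E(\Delta\opt)/C_1$. The right side, applied to $t\Delta\opt$ with $t=1/(2C_1^2)$, gives
\[
\mathcal G\ge t\,c\tp\Delta\opt-C_1t^2E(\Delta\opt)\ge E(\Delta\opt)/(4C_1^3).
\]
Hence $E(\Delta\opt)\le Cv$, so $\nu'(\Delta\opt)\le C$, while $c\tp\Delta\opt\ge v/2$. Theorem~\ref{thm:core} therefore returns $\Delta$ with $\nu'(\Delta)=1$ and $c\tp\Delta\ge v/(C_2\sqrt\ell)$, for some $C_2\ge1$. The first property implies $E(\Delta)\le3v$. With $t=1/(6C_1C_2\sqrt\ell)$, inequality \eqref{eq:sandwich} gives
\[
G(x)-G(x+t\Delta)\ge\frac{v}{12C_1C_2^2\,\ell}.
\]
We take this step whenever it decreases $G$, which one pass can check. After $\order(\ell)$ attempts, the gap is at most $v/2$.
\end{proof}

Algorithm~1 places these proximal steps inside an accelerated loop.

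\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1:} $\ell_p$ regression by two-sided robust partial compression.\\
\textbf{Input:} the rows of $(A,b)$ and parameters $\epsilon$, $k$.
\begin{enumerate}
\item Compute $W$ and the least-squares solution $x=x_{\mathrm{LS}}$. Set $g=F(x)$, $g_{\min}=\epsilon g/M^{p/2}$ and $T=\lceil C_0k\rceil$.
\item While $g>g_{\min}$, run the following \emph{stage}.
\begin{enumerate}
\item Set $\lambda=k^2g^{1-2/p}$, $\eta=g/(8T^2)$ and $z=x$.
\item Repeat $T$ times:
\begin{itemize}
\item set $\bar x=(1-1/k)\,x+z/k$;
\item minimize \eqref{eq:prox} to accuracy $\eta$ by Lemma~\ref{lem:prox}, obtaining $\tilde x$;
\item set $z\leftarrow z+k(\tilde x-\bar x)$;
\item if $F(\tilde x)<F(x)$, set $x\leftarrow\tilde x$.
\end{itemize}
\item Set $g\leftarrow g/2$.
\end{enumerate}
\item Return $x$.
\end{enumerate}
\end{minipage}}
\end{center}

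\begin{lem}\label{lem:stage}
Let $C_0$ be sufficiently large. Suppose that a stage starts with $F(x)-F\opt\le g$ and that all its proximal steps reach accuracy $\eta$. Then it ends with $F(x)-F\opt\le g/2$, for the same value of $g$. Moreover, each center satisfies $F(\bar x)\le C(F\opt+N^{p/2-1}g)$ as long as the preceding steps have reached accuracy $\eta$.
\end{lem}

See Appendix~\ref{app:stage} for the proof.

\section{Approximation Error Bounds}\label{sec:errors}

We measure accuracy relative to the uncompressed problem.

\begin{defn}[$\epsilon$-accurate solution]
A point $\hat x$ is $\epsilon$-accurate if $F(\hat x)\le(1+\epsilon)F\opt$.
\end{defn}

\begin{thm}[Pass--Memory Guarantee]\label{thm:main}
Fix $p>2$. Let $A\in\R^{M\times N}$ have full column rank, $M\ge N\ge2$, and let $b\in\R^M$. Let $0<\epsilon\le1/2$ and $1\le k\le N^{(p-2)/(3p-2)}$, and put $L=\ln(M/\epsilon)$. With probability at least $1-1/M$, Algorithm~1 returns an $\epsilon$-accurate solution. It makes $\order(kL^4)$ passes, performs a number of operations polynomial in $M$ and $L$, and stores
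\[
\order\Big(L^3\big(N^2+\min\{M,m_k\}\,d_k\big)\Big)
\]
real numbers, where $m_k$ and $d_k$ are given by \eqref{eq:md}.
\end{thm}
\begin{proof}
The normal equations give $x_{\mathrm{LS}}$ in one pass with $\order(N^2)$ memory. Since
\[
\|Ax_{\mathrm{LS}}-b\|_p\le\|Ax_{\mathrm{LS}}-b\|\le\|Ax\opt-b\|\le\sqrt M\,\|Ax\opt-b\|_p ,
\]
we have $g_{\min}\le\epsilon F\opt$. If $F(x_{\mathrm{LS}})=0$, no stage is run and the output is exact. Otherwise there are $\order(L)$ stages.

Suppose that all calls to Theorem~\ref{thm:core} succeed. Lemma~\ref{lem:stage} then maintains $F(x)-F\opt\le g$, so the output is $\epsilon$-accurate. In each stage, $F\opt\le F(x_{\mathrm{LS}})\le M^{p/2}g/\epsilon$. Lemma~\ref{lem:stage} therefore gives $\log(2+F(\bar x)/\eta)=\order(L)$. By Lemma~\ref{lem:prox}, the total number of calls is $\order(kL^2\ell)$.

Each call uses fresh randomness and has failure probability $\delta=(\epsilon/M)^a$. Then $\ell=\order(aL)$, and for a large enough constant $a$ the total failure probability is at most $1/M$. Each call takes $\order(L)$ passes, for a total of $\order(kL^4)$. The calls reuse their memory, so the memory bound follows from Theorem~\ref{thm:core}, Lemma~\ref{lem:W} and \eqref{eq:beta}. The algorithm stops if it exceeds any of these budgets, which can happen only when a call fails.
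\end{proof}

Since $m_kd_k=N^{p/2+1}/k^{p(3p-2)/(2(p-2))}$, solving for $k$ gives the trade-off.

\begin{cor}\label{cor:tradeoff}
Under the assumptions of Theorem~\ref{thm:main}, let $N^2\le S\le N^{p/2+1}$. An $\epsilon$-accurate solution can be found, with probability at least $1-1/M$, using $\torder(S)$ memory and
\[
\torder\Big(\big(N^{p/2+1}/S\big)^{\frac{2(p-2)}{p(3p-2)}}\Big)
\]
passes. In particular, $\torder(N^2)$ memory and $\torder(N^{(p-2)^2/(p(3p-2))})$ passes suffice.
\end{cor}

If the kept rows are stored in full, the same proof gives memory $\torder(Nm_k)$, that is, $\torder((N^{p/2+1}/S)^{2/(3p-2)})$ passes. The two ends of that curve are the previously known bounds. Compressing the columns multiplies the pass exponent by $(p-2)/p$ along the whole curve. Table~\ref{tab:exponents} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $p=3$ & $p=4$ & $p=6$ & $p=10$\\
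\midrule
Exponent implied by \cite{jls} & $1/7$ & $1/5$ & $1/4$ & $2/7$\\
Exponent in Corollary~\ref{cor:tradeoff} & $1/21$ & $1/10$ & $1/6$ & $8/35$\\
\bottomrule
\end{tabular}
\caption{The exponent of $N$ in the number of passes, with $\torder(N^2)$ memory.}\label{tab:exponents}
\end{table}

Theorem~\ref{thm:main} also helps when $M<m_k$, where our sampling bound gives no reduction in the number of rows. Since $d_k\le N/k^3$, memory $\torder(N^2+MN/k^3)$ suffices for $\torder(k)$ passes, for every fixed $p>2$ and every $k$ in the stated range.

\section{Conclusion}

For every fixed $p>2$, high-precision $\ell_p$ regression with $\torder(N^2)$ memory takes polynomially fewer passes than the best known number of weighted least-squares solves. The proximal regularizer limits both the number of rows that must be kept and the number of coordinates needed for each. Robust partial compression of the dual then turns this coarse sketch into an accurate step.

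The result concerns passes and memory in exact arithmetic. We do not improve the running time of in-memory solvers, and we do not analyze rounding errors. We also prove no lower bound. It remains open whether the exponent $(p-2)^2/(p(3p-2))$ is optimal, and whether polylogarithmically many passes can suffice with polynomially less memory than $N^{p/2+1}$.

\appendix

\section{Proof of Lemma~\ref{lem:rows}}\label{app:rows}

We use the following Chernoff bounds. Let $X$ be a sum of independent nonnegative terms, each either deterministic or at most $1/K$. Then
\[
\Pr(X\ge2\mu)\le e^{-K\mu/3}\ \text{ for }\mu\ge\E X,\qquad
\Pr(X\le\E X/2)\le e^{-K\E X/8}.
\]
Each $\tilde\gamma_i$ has mean $\gamma_i$ and is either deterministic or at most $1/K$. Part (i) follows by taking $X=m/K$ and $\mu=NR$. Part (ii) follows with $\mu=1$, because $\|x^\circ\|\le1$ and $\|\bar Ax^\circ\|_p\le1$. Each part fails with probability at most $e^{-K/3}$.

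For (iii), consider the levels $t=4\theta\cdot2^j\le1$ with $j=0,1,\dots$. There are $\order(\ell)$ of them, and possibly none. By the dual Sudakov inequality \cite{pt}, for each $t$ there is a set $\mathcal N_t$ with $\ln|\mathcal N_t|\le Ct^{-2}\ln(2M)$ such that every $x$ in the unit ball has some $x'\in\mathcal N_t$ with $\max_i|u_i\tp(x-x')|\le t/4$. This set does not depend on the sample.

For a set of indices $\mathcal I$, write $\gamma(\mathcal I)$ and $\tilde\gamma(\mathcal I)$ for the total weights. Fix $x'\in\mathcal N_t$ and let $\mathcal I=\{i:|u_i\tp x'|\ge3t/4\}$. If $\gamma(\mathcal I)>t^{-p}$, then $\tilde\gamma(\mathcal I)\ge\gamma(\mathcal I)/2$ except with probability $e^{-Kt^{-p}/8}\le e^{-Kt^{-2}/8}$. For $K=C\ell$ with $C$ large, a union bound covers all levels and net points, together with (i) and (ii), with total failure probability at most $\delta/2$. On this event, for every level $t$ and every $\|x\|\le1$,
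\[
\gamma\{i:|u_i\tp x|\ge t\}\le t^{-p}+2\tilde\gamma\{i:|u_i\tp x|\ge t/2\}.
\]
Multiply by $(2t)^p$ and sum over the levels. The sum over $t\le2|u_i\tp x|$ is geometric, so
\[
\sum_{i:\,|u_i\tp x|\ge4\theta}\gamma_i|u_i\tp x|^p\le C\ell+C\sum_{i:\,|u_i\tp x|\ge2\theta}\tilde\gamma_i|u_i\tp x|^p .
\]
By \eqref{eq:iso}, the remaining rows contribute at most
\[
(4\theta)^{p-2}\sum_i\gamma_i(u_i\tp x)^2\le(4\theta)^{p-2}R=4^{p-2}.
\]
This proves (iii).\qed

\section{Proofs of Inequality \eqref{eq:breg} and Lemma~\ref{lem:W}}\label{app:norm}

\paragraph{Inequality \eqref{eq:breg}.}
The Hessian of $\|\cdot\|^p$ at $w$ lies between $p\|w\|^{p-2}I$ and $p(p-1)\|w\|^{p-2}I$. By Taylor's formula, the numerator in \eqref{eq:breg} is within constant factors of
\[
\|z\|^2\int_0^1(1-t)\|u+tz\|^{p-2}\,dt .
\]
Put $\kappa=\max\{\|u\|,\|z\|\}$. Always $\|u+tz\|\le2\kappa$. Conversely, $\|u+tz\|\ge\kappa/8$ for $t\in[0,1/4]$ if $\|u\|\ge3\|z\|/8$, and for $t\in[1/2,3/4]$ otherwise. The integral is therefore within constant factors of $\kappa^{p-2}$.\qed

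\paragraph{Lemma~\ref{lem:W}.}
We follow \cite{jls}. For positive weights $w$, let
\[
H(w)=\sum_iw_i^{1-2/p}a_ia_i\tp,\qquad \sigma_i(w)=w_i^{1-2/p}\,a_i\tp H(w)^{-1}a_i .
\]
The leverage scores $\sigma_i(w)$ lie in $(0,1]$ and sum to $N$. Set $w^{(1)}_i=N/M$ and $w^{(t+1)}=\sigma(w^{(t)})$. Let $\bar w$ be the average of $w^{(1)},\dots,w^{(n)}$, where $n=\lceil\ln M\rceil$. Then $\sum_i\bar w_i=N$.

The function
\[
\phi_i(w)=\ln\frac{\sigma_i(w)}{w_i}=-\frac2p\ln w_i-\ln\min_{a_i\tp x=1}x\tp H(w)x
\]
is convex, because the minimum is a positive concave function of $w$. By Jensen's inequality and telescoping,
\[
\phi_i(\bar w)\le\frac1n\ln\frac{w_i^{(n+1)}}{w_i^{(1)}}\le1 .
\]
That is, $a_i\tp H(\bar w)^{-1}a_i\le e\,\bar w_i^{2/p}$.

Take $W=N^{2/p-1}H(\bar w)$. H\"older's inequality gives $\|x\|_W\le\|Ax\|_p$. Moreover,
\[
\|a_i\|_{W^{-1}}^{p-2}\le\big(eN^{1-2/p}\big)^{p/2-1}\,\bar w_i^{1-2/p}.
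\]
Multiplying by $a_ia_i\tp$ and summing bounds the left side of the second claim by $(eN^{1-2/p})^{p/2-1}N^{1-2/p}W=(eN)^{p/2-1}W$.

The weights are never stored. The value $w_i^{(t)}$ can be recomputed from $a_i$ and the matrices $H(w^{(1)}),\dots,H(w^{(t-1)})$. Each of these matrices, and then $H(\bar w)$, is accumulated in one pass.\qed

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

All norms and inner products in this proof are those of $W$. Index the iterations of the stage by $t=0,\dots,T-1$, and put
\[
\mu=g^{1-2/p}=\lambda/k^2,\qquad \mathcal E_t=F(x_t)-F\opt,\qquad
\Psi_t=\mathcal E_t+\tfrac\mu2\|x\opt-z_t\|^2 .
\]
By \eqref{eq:growth}, $\Psi_0\le Cg$.

Fix an iteration, with center $\bar x$. Let $x^+$ be the exact minimizer of $G$, and define
\[
\xi=x^+-\bar x,\qquad \lambda^+=\lambda+\beta\|\xi\|^{p-2},\qquad
\omega=\lambda/\lambda^+\in(0,1],\qquad z^+=z_t+k\xi .
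\]
Optimality gives $\nabla F(x^+)=-\lambda^+W\xi$. The point $(1-1/k)x_t+x\opt/k$ equals $x^++(x\opt-z_t)/k-\xi$. Convexity of $F$ therefore gives
\[
F(x_t)-\frac{\mathcal E_t}k\ge F(x^+)-\frac{\lambda^+}k\langle\xi,x\opt-z_t\rangle+\lambda^+\|\xi\|^2 .
\]
Multiply by $\omega$ and use the identity
\[
\tfrac\mu2\|x\opt-z^+\|^2=\tfrac\mu2\|x\opt-z_t\|^2-\tfrac\lambda k\langle\xi,x\opt-z_t\rangle+\tfrac\lambda2\|\xi\|^2 .
\]
We obtain
\begin{equation}\label{eq:exact}
\omega\big(F(x^+)-F(x_t)\big)+\tfrac\mu2\|x\opt-z^+\|^2
\le\tfrac\mu2\|x\opt-z_t\|^2-\tfrac\omega k\mathcal E_t-\tfrac\lambda2\|\xi\|^2 .
\end{equation}

Next we account for the inexact step. Let $\zeta=\|\tilde x-x^+\|$. Strong convexity of $G$ gives $\lambda\zeta^2\le2\eta$. Convexity of $G-F$ gives $F(\tilde x)\le F(x^+)+\eta+\lambda^+\|\xi\|\zeta$. Since $x_{t+1}$ is the better of $x_t$ and $\tilde x$,
\begin{align*}
\mathcal E_{t+1}-\mathcal E_t&\le\omega\big(F(\tilde x)-F(x_t)\big)\\
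&\le\omega\big(F(x^+)-F(x_t)\big)+\eta+\lambda\|\xi\|\zeta\\
&\le\omega\big(F(x^+)-F(x_t)\big)+\tfrac\lambda4\|\xi\|^2+3\eta .
\end{align*}
Also, $\|z_{t+1}-z^+\|=k\zeta$, so Young's inequality gives
\[
\tfrac\mu2\|x\opt-z_{t+1}\|^2\le(1+1/T)\,\tfrac\mu2\|x\opt-z^+\|^2+(1+T)\eta .
\]
Put $\alpha_t=\frac\omega k\mathcal E_t+\frac\lambda4\|\xi\|^2$. Combining the last two bounds with \eqref{eq:exact} gives
\[
\Psi_{t+1}\le(1+1/T)\Psi_t-\alpha_t+8T\eta .
\]
Since $8T^2\eta=g$, it follows that, for every $t\le T$,
\begin{equation}\label{eq:potential}
\Psi_t+\sum_{j<t}\alpha_j\le e(\Psi_0+g)\le C_3\,g ,
\end{equation}
where $C_3$ does not depend on $C_0$.

Suppose that $\mathcal E_T>g/2$. The sequence $\mathcal E_t$ is nonincreasing, so $\mathcal E_t>g/2$ throughout the stage. Let $\xi_0=g^{1/p}k^{-3/2}$, for which $\beta\xi_0^{p-2}=\lambda$ and $\lambda\xi_0^2=g/k$. If $\|\xi\|\le\xi_0$, then $\omega\ge1/2$ and $\alpha_t\ge g/(4k)$. If $\|\xi\|>\xi_0$, then $\alpha_t\ge\lambda\xi_0^2/4=g/(4k)$. Thus \eqref{eq:potential} forces $T\le4C_3k$, which is false when $C_0>4C_3$. Hence $\mathcal E_T\le g/2$.

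Finally, \eqref{eq:potential} at time $t$ uses only the earlier iterations, and it gives $\|z_t-x\opt\|\le Cg^{1/p}$. The first inequality in \eqref{eq:growth} gives the same bound for $x_t$, and hence for the center $\bar x$. The second inequality in \eqref{eq:growth} then yields
\[
F(\bar x)\le2^{p-1}\big(F\opt+\|A(\bar x-x\opt)\|_p^p\big)\le C\big(F\opt+N^{p/2-1}g\big).
\]
This completes the proof.\qed

\end{document}
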